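\documentclass[aps,prx,onecolumn,longbibliography,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\tavg}[1]{\left\langle #1\right\rangle}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{Four-Point Function of the Random-Mode Model from the Overlap of Two Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension of activity in a recurrent neural network is set by a four-point function. Clark, Marschall, van Meegen, and Litwin-Kumar calculated this function for the random-mode model and found that it depends on the connectivity only through the coupling strength and the effective rank. We derive their formula by an elementary argument. We run one network twice, from independent Gaussian initial conditions, and follow the overlap of the two trajectories. Gram--Schmidt orthogonalization and a Taylor expansion show that this overlap obeys a linear equation driven by two sums of independent terms, whose covariances can be read off. For Gaussian modes of bounded strength and a smooth odd sigmoid, this proves a formula for the large-network four-point function at all fixed times and all coupling strengths, together with self-averaging. If the mean-field two-point function relaxes to a stationary, integrable form, the long-time limit is the formula of Clark \textit{et al.} As in their calculation, stationarity is a premise and the network size is sent to infinity before the time. The statement for infinite time averages in a finite network remains conditional on ergodicity and on exchanging these limits.
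\end{abstract}

\maketitle

\section{Introduction}

Randomly connected networks of nonlinear units are a standard model of spontaneous activity in neural circuits \cite{scs}. Dynamical mean-field theory (DMFT) describes each unit of a large network as an isolated neuron with Gaussian input. Population measurements, such as the dimension found by principal components analysis, need more than this. They depend on covariances between different neurons, which are of order $1/\sqrt N$ in a network of size $N$ but are numerous enough to matter.

Clark, Abbott, and Litwin-Kumar \cite{cal} summarized these covariances in a four-point function $\Psi$ and calculated it for independent and identically distributed (i.i.d.)\ couplings. Clark, Marschall, van Meegen, and Litwin-Kumar \cite{rmm} then introduced the random-mode model, whose connectivity spectrum can be adjusted. Their central result is
\begin{equation}
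\Psi_\star(\omega_1,\omega_2)=
\frac{1+\dfrac{1}{\alpha\PR^D}\,|g^2S_{12}|^2}{|1-g^2S_{12}|^2}\;C_{12}.
\label{eq:main}
\end{equation}
Here $g$ is the effective coupling strength, $\alpha\PR^D$ is the effective rank, and $C_{12}=C_\star(\omega_1)C_\star(\omega_2)$ and $S_{12}=S_\star(\omega_1)S_\star(\omega_2)$ are built from the single-neuron correlation and response functions.

\subsection{Routes to the four-point function}

Reference~\cite{rmm} derives \eref{eq:main} twice. One derivation expands a path integral in four two-time fields about its saddle point and inverts the Hessian, assuming that the inverse splits into parts for nearby and distant times. The other couples two two-site cavity calculations through eight auxiliary averages. Related field-theoretic calculations appear in Refs.~\cite{zhao,mato}. For i.i.d.\ couplings there is also a route through an equivalent linear network. Shen and Hu \cite{shen} proposed this equivalence, and Clark \cite{lineq} derived it by the two-site cavity method, reporting also a concurrent diagrammatic derivation by Wakhloo. It describes the whole covariance matrix, from which $\Psi$ follows by a further random-matrix calculation.

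This paper takes a shorter route, in two steps.
\begin{enumerate}
\item \emph{A linear equation for an overlap.} The four-point function is the covariance of the overlap $q$ between two runs of one network (Sec.~\ref{sec:overlap}). With $p$ the corresponding overlap in the space of modes, we show in Secs.~\ref{sec:exact} and \ref{sec:linear} that, at large $N$,
\begin{equation}
q=(S\otimes S)\,p+\xi,\qquad p=g^2q+\zeta,
\label{eq:preview}
\end{equation}
where $\xi$ and $\zeta$ are explicit sums of independent terms.
\item \emph{A geometric series.} Solving \eref{eq:preview} gives the four-point function at arbitrary fixed times. In a stationary state the series sums to \eref{eq:main} (Sec.~\ref{sec:solution}).
\end{enumerate}

The fixed-time result is proved outright for the model of Sec.~\ref{sec:model}, which has Gaussian modes of bounded strength, Gaussian initial conditions, and a smooth odd sigmoid. It includes the chaotic regime. Passing to stationary time averages uses premises that are also present in Ref.~\cite{rmm}: a stationary two-point function, ergodicity, and the freedom to take $N\to\infty$ first. We state them in Sec.~\ref{sec:overlap} and do not prove them.

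Our tools are borrowed. The duality between neurons and times, and the use of mode amplitudes as variables, come from Ref.~\cite{rmm}. Comparing two copies of one disordered system is a classical device \cite{derrida,schuecker}, applied to activity geometry in Ref.~\cite{zhao}. Lemma~\ref{lem:gs} is the Gaussian conditioning technique \cite{bolthausen,bayati} in its exact finite-size form; see also Refs.~\cite{lu,reeves}. Fluctuations of Gram matrices are propagated in a similar way across the layers of feedforward networks \cite{yaida}, and reaching continuous-time DMFT through a time grid follows Ref.~\cite{ccm}.

\section{Network model and summary statistics}
\label{sec:model}

\subsection{Connectivity and dynamics}

The couplings of the random-mode model are $\bm J=\bm L\bm D\bm R^\top$. The matrices $\bm L$ and $\bm R$ are independent, of size $N\times M$, with i.i.d.\ $\mathcal N(0,1/N)$ entries, and $M/N\to\alpha\in(0,\infty)$. The diagonal matrix $\bm D$ holds deterministic, uniformly bounded strengths $D_a\ge0$, with $M^{-1}\sum_aD_a^n\to r_n>0$ for $n=2,4$. We set
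\begin{equation}
g^2=\alpha r_2,\qquad \PR^D=r_2^2/r_4,\qquad\text{so that}\quad \alpha r_4=\frac{g^4}{\alpha\PR^D}.
\label{eq:params}
\end{equation}
The network evolves according to
\begin{equation}
(1+\partial_t)\bm x(t)=\bm J\bm\phi(t),\qquad \phi_i(t)=\phi(x_i(t)),\qquad \bm x(0)\sim\mathcal N(0,\sigma^2\bm I),
\label{eq:dyn}
\end{equation}
with $\sigma>0$ and $\bm x(0)$ independent of $\bm L,\bm R$. The nonlinearity is odd and twice continuously differentiable, $\phi'>0$, and $\phi,\phi',\phi''$ are bounded. This covers $\tanh x$ and the choice $\mathrm{erf}(\sqrt\pi x/2)$ of Ref.~\cite{rmm}. Our $g,C,S,\Psi$ are written $g_{\rm eff},C^\phi,S^\phi,\Psi^\phi$ there.

\subsection{Single-neuron quantities}

The two-point function is $C(t,s)=N^{-1}\bm\phi(t)\cdot\bm\phi(s)$. To describe its limit, consider an isolated neuron
\begin{equation}
x(t)=e^{-t}x(0)+(K\eta)(t),\qquad (K\eta)(t)=\int_0^te^{-(t-u)}\eta(u)\,du,
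\label{eq:single}
\end{equation}
where $x(0)\sim\mathcal N(0,\sigma^2)$ and $\eta$ is an independent centered Gaussian process with covariance $Q$. Put $F(Q)(t,s)=\E\,\phi(x(t))\phi(x(s))$. The DMFT equation is
\begin{equation}
C_\star=F(g^2C_\star).
\label{eq:dmft}
\end{equation}
It has a unique continuous solution (Appendix~\ref{app:grid}). At this solution, the mean gain and the response operator are
\begin{equation}
\beta(t)=\E\,\phi'(x(t)),\qquad (Sf)(t)=\beta(t)\,(Kf)(t).
\end{equation}

We use Price's theorem \cite{price} in the following form. For a centered Gaussian pair $(X,Y)$, the average $\E\,\phi(X)\phi(Y)$ is a Lipschitz function of the covariance matrix, and its derivative with respect to $\E XY$ is $\E\,\phi'(X)\phi'(Y)$. Since $\phi$ is odd, the average vanishes when $\E XY=0$. Therefore
\begin{equation}
\E\,\phi(X)\phi(Y)=\E[XY]\int_0^1\E_\theta[\phi'(X)\phi'(Y)]\,d\theta,
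\label{eq:price}
\end{equation}
where $\E_\theta$ keeps the variances and multiplies the cross-covariance by $\theta$.

\subsection{Collective quantities}

Let $C_{ij}(\tau)=\tavg{\phi_i(t)\phi_j(t+\tau)}_t$, where $\tavg{\cdot}_t$ is the infinite time average. The four-point function is
\begin{equation}
\Psi(\bm\tau)=\frac1N\sum_{i,j}C_{ij}(\tau_1)C_{ij}(\tau_2),\qquad \bm\tau=(\tau_1,\tau_2).
\label{eq:psi}
\end{equation}
The dimension of activity, as a fraction of $N$, is the participation ratio $[N^{-1}\sum_iC_{ii}(0)]^2/\Psi(0,0)$.

\section{Overlap analysis of the random-mode model}

\subsection{From the four-point function to two runs}
\label{sec:overlap}

Let $\bm\phi(t)$ and $\tilde{\bm\phi}(t)$ be two runs of \eref{eq:dyn} with the same $\bm J$ and independent initial conditions. For $\bm t=(t_1,t_2)$ and $\bm s=(s_1,s_2)$, define
\begin{equation}
q(\bm t)=\frac{\bm\phi(t_1)\cdot\tilde{\bm\phi}(t_2)}{\sqrt N},\qquad
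\Psi(\bm t,\bm s)=\E[q(\bm t)q(\bm s)\mid\bm J]=\frac1N\sum_{i,j}C_{ij}(t_1,s_1)C_{ij}(t_2,s_2),
\label{eq:q}
\end{equation}
where $C_{ij}(t,s)=\E[\phi_i(t)\phi_j(s)\mid\bm J]$. The last equality holds because the runs are independent given $\bm J$.

Suppose that the time averages $C_{ij}(\tau)$ exist and depend only on $\bm J$. We may then evaluate the two factors in \eref{eq:psi} on different runs and average over the initial conditions. By bounded convergence this gives, at every $N$,
\begin{equation}
\Psi(\bm\tau)=\tavg{\Psi(\bm t,\bm t+\bm\tau)}_{t_1,t_2}.
\label{eq:dual}
\end{equation}
Reference~\cite{rmm} starts from the analogous identity for two distant segments of a single run. It evaluates the right side in a stationary state, sending $N\to\infty$ before separating the times. In our setting these premises read as follows.
\begin{itemize}
\item[(S)] \emph{Stationarity.} For every $\tau$, the solution of \eref{eq:dmft} satisfies $C_\star(t,t+\tau)\to C_\star(\tau)$ as $t\to\infty$. The limit is integrable in $\tau$, and $C_\star(0)>0$.
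\item[(E)] \emph{Ergodicity and order of limits.} Almost surely, the time averages $C_{ij}(\tau)$ exist and depend only on $\bm J$. The operation $\lim_{N\to\infty}\E$ commutes with the time average in \eref{eq:dual}.
\end{itemize}
Premise (S) is the usual description of the chaotic phase $g\phi'(0)>1$ \cite{scs}. Neither premise is used before Sec.~\ref{sec:solution}.

\subsection{Exact equations for the Gram matrices}
\label{sec:exact}

Fix a finite grid of mesh $\epsilon\le1$ in $[0,t_{\max}]$ that contains $0$ and the times of interest. Replace the input $\bm J\bm\phi(u)$ in \eref{eq:dyn} by its value at the latest grid time $\lfloor u\rfloor\le u$, and likewise replace $\eta(u)$ by $\eta(\lfloor u\rfloor)$ in \eref{eq:single}. Also rescale $\bm D$, by a factor tending to one, so that $N^{-1}\sum_aD_a^2=g^2$ exactly. Appendix~\ref{app:grid} removes both changes. In this subsection and the next, all quantities refer to the modified system, and the grid is fixed as $N\to\infty$.

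Take any fixed number of runs. Let $\mu=1,\dots,m$ list the pairs (run, grid time), one run after another and in order of time. The activations $\bm\phi_\mu\in\mathbb R^N$ produce mode amplitudes $\bm z_\mu=\bm D\bm R^\top\bm\phi_\mu\in\mathbb R^M$, which produce inputs $\bm\eta_\mu=\bm L\bm z_\mu$. Define the $m\times m$ Gram matrices $\bm C$ and $\bm Q$ by
\begin{equation}
C_{\mu\nu}=N^{-1}\bm\phi_\mu\cdot\bm\phi_\nu,\qquad Q_{\mu\nu}=N^{-1}\bm z_\mu\cdot\bm z_\nu .
\end{equation}
Write $x_i,\eta_i,z_a\in\mathbb R^m$ for the histories of neuron $i$ and mode $a$. Then $x_i=h_i+\bm K\eta_i$, where $h_i$ collects the terms $e^{-t}x_i(0)$. The deterministic matrix $\bm K$ has one diagonal block $K$ per run and is strictly lower triangular.

\begin{lemma}
\label{lem:gs}
Let $N,M\ge m$. There are independent standard Gaussian vectors $v_1,\dots,v_N,w_1,\dots,w_M\in\mathbb R^m$, independent of the initial conditions, such that
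\begin{equation}
z_a=D_a\bm Aw_a,\qquad \eta_i=\bm Bv_i.
\end{equation}
Here $\bm A$ and $\bm B$ are random lower triangular matrices with nonnegative diagonals, $\bm A\bm A^\top=\bm C$, and $\bm B\bm B^\top=\bm Q$.
\end{lemma}

\begin{proof}
Gram--Schmidt gives orthonormal vectors $\bm e_\nu\in\mathbb R^N$ and $\bm f_\nu\in\mathbb R^M$ with
\[
\bm\phi_\mu=\sqrt N\sum_{\nu\le\mu}A_{\mu\nu}\bm e_\nu,\qquad
\bm z_\mu=\sqrt N\sum_{\nu\le\mu}B_{\mu\nu}\bm f_\nu .
\]
If a residual vanishes, choose the next orthogonal unit vector by a fixed rule. The stated identities hold with $w_{a\nu}=\sqrt N(\bm R^\top\bm e_\nu)_a$ and $v_{i\nu}=\sqrt N(\bm L\bm f_\nu)_i$.

Now reveal the initial conditions, followed by $\bm R^\top\bm e_1,\bm L\bm f_1,\bm R^\top\bm e_2,\bm L\bm f_2,\dots$. By causality, each direction is determined by what has already been revealed. It is also orthogonal to the earlier directions for the same matrix. An i.i.d.\ Gaussian matrix acts independently on orthogonal subspaces. By induction, therefore, the restrictions of $\bm R^\top$ and $\bm L$ to the unused subspaces keep their original joint law, conditionally on what has been revealed. Each newly revealed vector is thus $\mathcal N(0,\bm I/N)$ and independent of the past.
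\end{proof}

Substituting into the definitions of $\bm C$ and $\bm Q$ gives two equations that are exact at finite $N$:
\begin{subequations}
\label{eq:exact}
\begin{align}
\bm C&=F_N(\bm B),& F_N(\bm B)&=\frac1N\sum_i\phi(h_i+\bm K\bm Bv_i)\,\phi(h_i+\bm K\bm Bv_i)^\top,\label{eq:exactC}\\
\bm Q&=\bm A\bm\Omega\bm A^\top,& \bm\Omega&=\frac1N\sum_aD_a^2\,w_aw_a^\top.\label{eq:exactQ}
\end{align}
\end{subequations}
We have $\E\bm\Omega=g^2\bm I$. For deterministic $\bm B$ we have $\E F_N(\bm B)=F(\bm B\bm B^\top)$, where $F$ now refers to one isolated neuron per run, with independent initial conditions and jointly Gaussian inputs. Equations~\eqref{eq:exact} are therefore the DMFT equations
\begin{equation}
\bm C_\star=F(\bm Q_\star),\qquad \bm Q_\star=g^2\bm C_\star
\label{eq:griddmft}
\end{equation}
with sample averages in place of expectations.

By causality, \eref{eq:griddmft} is a recursion in $\mu$ and has exactly one solution. Since $\phi$ is odd, this solution is block diagonal, with a copy of the single-run solution $C_\star$ for each run. It is also positive definite. Indeed, suppose that the inputs at the first $k-1$ grid times have a nonsingular covariance. The first $k$ preactivations are an invertible linear image of these inputs and $x(0)$, so they have a positive density on $\mathbb R^k$. The first $k$ activations are then linearly independent, which continues the induction. Let $\bm A_\star$ be the Cholesky factor of $\bm C_\star$, and let $\bm B_\star=g\bm A_\star$. Both are block diagonal.

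\subsection{Linear equations for the overlaps}
\label{sec:linear}

We write $O_P$ and $o_P$ for orders of magnitude in probability as $N\to\infty$.

\begin{lemma}
\label{lem:lin}
The matrices $\bm C$ and $\bm Q$ lie within $O_P(N^{-1/2})$ of $\bm C_\star$ and $\bm Q_\star$, and
\begin{subequations}
\label{eq:lin}
\begin{align}
\bm C&=F(\bm Q)+[F_N(\bm B_\star)-\bm C_\star]+O_P(N^{-1}),\label{eq:linC}\\
\bm Q&=g^2\bm C+\bm A_\star(\bm\Omega-g^2\bm I)\bm A_\star^\top+O_P(N^{-1}).\label{eq:linQ}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\Delta(\bm B)=F_N(\bm B)-F(\bm B\bm B^\top)$. The quantities $\bm\Omega-g^2\bm I$, $\Delta(\bm B_\star)$, and $\nabla\Delta(\bm B_\star)$ are averages of independent centered terms of bounded variance, so they are $O_P(N^{-1/2})$. The first two derivatives of $F_N$ and of $\Delta$ are bounded, uniformly in $\bm B$, by a constant times $N^{-1}\sum_i(1+|v_i|^2)=O_P(1)$.

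Call a quantity \emph{close} if it lies within $O_P(N^{-1/2})$ of its starred value. Suppose that the first $\mu-1$ rows of $\bm B$ are close, which is vacuous for $\mu=1$. The leading $\mu\times\mu$ block of \eref{eq:exactC} involves only these rows, so that block of $\bm C$ is close. The Cholesky map is smooth at positive definite matrices, so the first $\mu$ rows of $\bm A$ are close. By \eref{eq:exactQ}, so is the leading block of $\bm Q$, and hence so are the first $\mu$ rows of $\bm B$. By induction, all four matrices are close.

Taylor's theorem now gives $\Delta(\bm B)=\Delta(\bm B_\star)+O_P(N^{-1})$, which is \eref{eq:linC}. Replacing $\bm A$ by $\bm A_\star$ in $\bm Q-g^2\bm C=\bm A(\bm\Omega-g^2\bm I)\bm A^\top$ gives \eref{eq:linQ}.
\end{proof}

Take the block of Eqs.~\eqref{eq:lin} that joins two different runs, and multiply it by $\sqrt N$. This turns $\bm C$ into $q$, and it turns $\bm Q$ into the mode overlap $p(\bm t)=N^{-1/2}\bm z(t_1)\cdot\tilde{\bm z}(t_2)$. Both are $O_P(1)$ by Lemma~\ref{lem:lin}.

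In $F(\bm Q)$, the preactivations of the two runs have cross-covariance $N^{-1/2}[(K\otimes K)p](\bm t)$, where the two factors act on $t_1$ and $t_2$. This cross-covariance tends to zero, and the variances tend to their mean-field values. The integral in \eref{eq:price} therefore tends in probability to $\beta(t_1)\beta(t_2)$, and we obtain
\begin{equation}
q=(S\otimes S)\,p+\xi+o_P(1),\qquad p=g^2q+\zeta+o_P(1).
\label{eq:loop}
\end{equation}
The sources are the corresponding blocks of $\sqrt NF_N(\bm B_\star)$ and $\sqrt N\bm A_\star\bm\Omega\bm A_\star^\top$:
\begin{equation}
\xi(\bm t)=\frac1{\sqrt N}\sum_i\chi_i(t_1)\tilde\chi_i(t_2),\qquad
\zeta(\bm t)=\frac1{\sqrt N}\sum_aD_a^2\,y_a(t_1)\tilde y_a(t_2).
\label{eq:sources}
\end{equation}
Here $\chi_i,\tilde\chi_i$ are the parts of $\phi(h_i+\bm K\bm B_\star v_i)$ that belong to the two runs, and $y_a,\tilde y_a$ are the parts of $\bm A_\star w_a$. The matrices involved are deterministic and block diagonal. These $2N+2M$ processes are thus independent and centered, and each has covariance $C_\star$. Consequently $\xi$ and $\zeta$ are independent and centered, with
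\begin{equation}
\E\,\xi(\bm t)\xi(\bm s)=C_\star(t_1,s_1)C_\star(t_2,s_2),\qquad
\E\,\zeta(\bm t)\zeta(\bm s)\to\alpha r_4\,C_\star(t_1,s_1)C_\star(t_2,s_2).
\label{eq:cov}
\end{equation}

\subsection{Solution at fixed times and in the stationary state}
\label{sec:solution}

Let $C_{kl}(t,s)$ be the result of applying $S^k$ to the first argument of $C_\star(t,s)$ and $S^l$ to the second. Our Fourier convention is $f(\omega)=\int e^{-i\omega\tau}f(\tau)\,d\tau$.

\begin{theorem}
Consider the continuous-time model of Sec.~\ref{sec:model}, with any $g>0$.
\begin{enumerate}
\item[(i)] At fixed times, as $N\to\infty$, $C(t,s)\to C_\star(t,s)$ and $\Psi(\bm t,\bm s)\to\Psi_\star(\bm t,\bm s)$ in mean square, where
\begin{equation}
\Psi_\star(\bm t,\bm s)=\Bigg(\sum_{k,l\ge0}+\frac1{\alpha\PR^D}\sum_{k,l\ge1}\Bigg)\,g^{2(k+l)}\,C_{kl}(t_1,s_1)\,C_{kl}(t_2,s_2).
\label{eq:series}
\end{equation}
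\item[(ii)] If (S) holds, then $\beta(t)$ has a limit $\beta<1/g$, and $\Psi_\star(\bm t,\bm t+\bm\tau)$ has a limit $\Psi_\star(\bm\tau)$ as $t_1,t_2\to\infty$. The Fourier transform of $\Psi_\star(\bm\tau)$ is \eref{eq:main}, with $S_\star(\omega)=\beta/(1+i\omega)$.
\item[(iii)] If (S) and (E) hold, the time-averaged function of \eref{eq:psi} satisfies $\lim_{N\to\infty}\E\,\Psi(\bm\tau)=\Psi_\star(\bm\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On the grid, $S$ is strictly lower triangular. Eliminating $p$ from \eref{eq:loop} therefore gives $q=q_0+o_P(1)$, where $q_0$ is the terminating series
\begin{equation}
q_0=\sum_{k\ge0}(g^2S\otimes S)^k\,\xi+g^{-2}\sum_{k\ge1}(g^2S\otimes S)^k\,\zeta .
\end{equation}
By Eqs.~\eqref{eq:cov} and \eqref{eq:params}, the covariance of $q_0$ tends to \eref{eq:series}. Every moment of $q_0$ stays bounded as $N\to\infty$, because the terms in \eref{eq:sources} are independent and centered with bounded moments. The same is true of $q$ (Lemma~\ref{lem:grid} in Appendix~\ref{app:grid}). Hence all moments of $q-q_0$ tend to zero, and $\E\Psi(\bm t,\bm s)=\E\,q(\bm t)q(\bm s)\to\Psi_\star(\bm t,\bm s)$.

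For self-averaging, take four runs, and let $\hat q$ be the overlap of the last two. Then $\E[\Psi(\bm t,\bm s)^2]=\E\,q(\bm t)q(\bm s)\hat q(\bm t)\hat q(\bm s)$. The approximations $q_0$ and $\hat q_0$ use disjoint blocks of the vectors $h_i,v_i,w_a$, so they are independent. Thus $\E[\Psi^2]\to\Psi_\star^2$, which gives convergence in mean square. The claim for $C$ follows from Lemma~\ref{lem:lin}, since $C$ is bounded. Appendix~\ref{app:grid} carries both limits over to continuous time.

(ii) In the stationary limit, $S$ is a convolution, and $C_{kl}$ has Fourier transform $[S_\star(\omega)^*]^kS_\star(\omega)^lC_\star(\omega)$. Appendix~\ref{app:long} verifies this, shows that $g\beta<1$, and justifies taking the limit and the transform term by term. With $\lambda=g^2S_{12}$, \eref{eq:series} becomes
\[
\Bigg(\sum_{k,l\ge0}+\frac1{\alpha\PR^D}\sum_{k,l\ge1}\Bigg)(\lambda^*)^k\lambda^l\,C_{12}
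=\frac{1+|\lambda|^2/(\alpha\PR^D)}{|1-\lambda|^2}\,C_{12}.
\]

(iii) By (E), \eref{eq:dual}, and part (i), $\lim_N\E\Psi(\bm\tau)=\tavg{\Psi_\star(\bm t,\bm t+\bm\tau)}_{t_1,t_2}$. The function being averaged is bounded (Appendix~\ref{app:long}) and tends to $\Psi_\star(\bm\tau)$.
\end{proof}

\subsection{Reading the formula}

Each part of \eref{eq:main} corresponds to a part of \eref{eq:loop}. Two runs overlap by chance because there are finitely many neurons, and this source $\xi$ gives the first term in the numerator. They also overlap by chance because there are finitely many modes. This source $\zeta$ gives the second term, which is large when a few modes carry most of the coupling. Overlapping activities produce overlapping inputs, which produce overlapping activities at later times. This loop has gain $g^2S_{12}$ and gives the denominator.

\section{Discussion}

\subsection{Why the argument is short}

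The mean-field overlap between different runs is zero, so \eref{eq:price} is proportional to the cross-covariance alone. Fluctuations within each run therefore drop out at leading order. In a single run they do not, and this is why Ref.~\cite{rmm} must separate nearby from distant times when inverting the Hessian. Lemma~\ref{lem:gs} places all dependence between neurons in two $m\times m$ matrices. We therefore never need the response of one neuron to another, which the cavity derivations must track.

\subsection{Transient activity}

Part (i) of the theorem does not use stationarity. Equation~\eqref{eq:series} builds the four-time function from two-time functions, so it also gives the dimension of trial-to-trial variability during the transient. The participation ratio of the matrix $C_{ij}(t,t)$ converges in probability to $C_\star(t,t)^2/\Psi_\star(\bm t,\bm t)$, with $\bm t=(t,t)$.

\subsection{Remaining assumptions}

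We have not proved (S) or (E). The first concerns only the deterministic equation~\eqref{eq:dmft}. The second calls for control of a finite chaotic network over unbounded times, whereas our estimates deteriorate with $t_{\max}$. Ergodicity and an exchange of limits are also assumed in Ref.~\cite{lineq}. We have not treated the variants discussed in Ref.~\cite{rmm}: preactivation statistics, non-Gaussian or correlated modes, heterogeneous neurons, and other single-neuron dynamics.

\section{Conclusion}

At fixed times and large $N$, the overlap between two runs of a random-mode network is a linear response to two independent sampling errors, one over neurons and one over modes. Its covariance is the four-point function. When the two-point function becomes stationary in the sense of (S), this covariance tends to the formula of Clark \textit{et al.}

\appendix

\section{Removing the time grid}
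\label{app:grid}

A superscript $\epsilon$ now marks the modified system of Sec.~\ref{sec:exact}, run with the same $\bm L$, $\bm R$, and initial conditions as the original. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_k=(\E|X|^k)^{1/k}$.

\subsection{Network quantities}

\begin{lemma}
\label{lem:grid}
For each $k\ge1$ and $t_{\max}$ there is a constant $c$, independent of the grid, such that for all sufficiently large $N$ and at any times up to $t_{\max}$,
\[
\|q\|_k+\|q^\epsilon\|_k\le c,\qquad \|q-q^\epsilon\|_k+\|C-C^\epsilon\|_k\le c\,\epsilon .
\]
\end{lemma}

\begin{proof}
We use two standard facts. A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_k\le c_k$, whatever the dimension \cite{blm}. Also, $\mathbb P(\|\bm L\|>1+\sqrt{M/N}+u)\le e^{-Nu^2/2}$ for $u>0$, and likewise for $\bm R$ \cite{ds}.

Let $\Lambda$ denote a quantity of the form $e^{c(1+\|\bm J\|)}$. Since $\|\bm J\|\le c(\|\bm L\|^2+\|\bm R\|^2)$, every moment of $\Lambda$ is bounded for large $N$. Take $N$ large enough that the factor rescaling $\bm D$ is within $\epsilon$ of one.

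In both networks, the map $\bm x(0)\mapsto\bm\phi(t)$ is odd, and it is $\Lambda$-Lipschitz by Gr\"onwall's inequality. Given $\bm J$ and a fixed vector $\bm a$, the projection $\bm a\cdot\bm\phi(t)$ is thus a centered Lipschitz function of a Gaussian vector. Hence
\begin{equation}
\E\big[|\bm a\cdot\bm\phi(t)|^k\,\big|\,\bm J\big]\le(c_k\Lambda|\bm a|)^k,
\label{eq:conc}
\end{equation}
and the same holds for $\bm\phi^\epsilon$. By conditioning, we may let $\bm a$ depend on $\bm J$ and on the other run. Taking $\bm a=\tilde{\bm\phi}/\sqrt N$ or $\tilde{\bm\phi}^\epsilon/\sqrt N$, which have bounded length, gives the first claim.

Next, $|\partial_t\bm x|\le|\bm x(0)|+c\|\bm J\|\sqrt N$, so Gr\"onwall's inequality also gives
\begin{equation}
|\bm\phi(t)-\bm\phi^\epsilon(t)|\le\epsilon\Lambda\big(\sqrt N+|\bm x(0)|\big).
\label{eq:euler}
\end{equation}
This bounds $C-C^\epsilon$ directly. For the overlap, write
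\[
q-q^\epsilon=\frac{\bm\phi-\bm\phi^\epsilon}{\sqrt N}\cdot\tilde{\bm\phi}+\bm\phi^\epsilon\cdot\frac{\tilde{\bm\phi}-\tilde{\bm\phi}^\epsilon}{\sqrt N}.
\]
Apply \eref{eq:conc} to each term, with the fraction as $\bm a$, and then use \eref{eq:euler}.
\end{proof}

With $k=4$, the Jensen and H\"older inequalities give $\|\Psi-\Psi^\epsilon\|_2\le c\epsilon$ for large $N$. Since $C^\epsilon\to C_\star^\epsilon$ and $\Psi^\epsilon\to\Psi_\star^\epsilon$ in mean square on every grid, part (i) of the theorem follows once we show that $C_\star^\epsilon\to C_\star$ and $\Psi_\star^\epsilon\to\Psi_\star$ as $\epsilon\to0$.

\subsection{Mean-field quantities}

For two covariance kernels, let $d_t(Q,Q')=\sup_{[0,t]^2}|Q-Q'|$. Equation~\eqref{eq:single} and the Lipschitz property in Price's theorem give
\[
d_t\big(F(Q),F(Q')\big)\le c\int_0^td_u(Q,Q')\,du,\qquad t\le t_{\max}.
\]
Picard iteration, started from zero, therefore converges to a unique continuous solution of \eref{eq:dmft}. The grid map $F^\epsilon$ obeys the same inequality, with suprema over grid times. By uniform continuity, $C_\star$ satisfies the grid equation up to an error that vanishes with $\epsilon$. Gr\"onwall's inequality then gives $C_\star^\epsilon-C_\star\to0$ uniformly on the grid.

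The same convergence follows for $\beta$ and, by induction on $k+l$, for each $C_{kl}$. Both on the grid and in continuous time, $|C_{kl}|\le c^{k+l+1}/(k!\,l!)$. Dominated convergence in \eref{eq:series} gives $\Psi_\star^\epsilon\to\Psi_\star$.

\section{Long-time limit}
\label{app:long}

\subsection{The loop gain is less than one}

Assume (S). By dominated convergence in \eref{eq:single}, the covariance of $x(t)$ and $x(t+\tau)$ tends to the continuous function
\[
C^x_\star(\tau)=g^2\int_0^\infty\!\!\int_0^\infty e^{-u-u'}\,C_\star(\tau+u-u')\,du\,du' .
\]
Hence $\beta(t)$ has a limit $\beta$. Moreover $C^x_\star(0)>0$, because $C_\star(0)>0$. Since $\phi'>0$, \eref{eq:price} shows that every Picard iterate is pointwise nonnegative. Thus $C_\star\ge0$ and $C^x_\star\ge0$.

Let $a_n$ be the coefficients of $\phi$ in the orthonormal Hermite basis for $\mathcal N(0,C^x_\star(0))$. Mehler's formula reads
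\[
C_\star(\tau)=\sum_{n\ge1}a_n^2\,\big[C^x_\star(\tau)/C^x_\star(0)\big]^n .
\]
The first term is $\beta^2C^x_\star(\tau)$, by Gaussian integration by parts. Some later coefficient is nonzero, because $\phi$ is not linear. So $C_\star(\tau)\ge\beta^2C^x_\star(\tau)$, with strict inequality near $\tau=0$. Integrating over $\tau$ gives
\[
\int C_\star>\beta^2\int C_\star^x=g^2\beta^2\int C_\star ,
\]
and therefore $g\beta<1$. This inequality is known as the stability condition of the equivalent linear network \cite{shen,lineq}.

\subsection{Summing term by term}

Choose $b$ with $\beta<b<1/g$, and set
\[
\gamma(t)=\max\{1,\beta(t)/b\},\qquad \rho(t)=\exp\int_0^t[\gamma(u)-1]\,du .
\]
Since $\gamma=1$ at large times, $1\le\gamma\rho\le c$. The identity $(1+\partial_t)\rho=\gamma\rho$ gives $K(\gamma\rho)\le\rho$, so $S(\gamma\rho)\le b\,\gamma\rho$. The kernel of $S$ is nonnegative, and hence $S^k1\le cb^k$ at all times. It follows that $|C_{kl}|\le c'b^{k+l}$. The terms of \eref{eq:series} are thus bounded, uniformly in all four times, by a constant times the summable sequence $(gb)^{2(k+l)}$.

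By induction and dominated convergence, $C_{kl}(t,t+\tau)$ tends to a limit $C_{kl}(\tau)$, with $C_{00}=C_\star$ and
\[
C_{k+1,l}(\tau)=\beta\int_0^\infty e^{-u}C_{kl}(\tau+u)\,du,\qquad
C_{k,l+1}(\tau)=\beta\int_0^\infty e^{-u}C_{kl}(\tau-u)\,du .
\]
We may therefore let $t_1,t_2\to\infty$ term by term in \eref{eq:series}. The two recursions multiply the Fourier transform by $S_\star(\omega)^*$ and $S_\star(\omega)$, respectively. They also give $\int|C_{kl}|\le\beta^{k+l}\int C_\star$. The limiting series thus converges in $L^1(\mathbb R^2)$ and may be transformed term by term, as used in part (ii) of the theorem.

\end{document}
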